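# The Best Gaussian Approximation of the Quantile Regression Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $l_n$ be the local constant kernel estimator of a conditional $p$-quantile curve $l$, based on $n$ i.i.d. pairs with one covariate and bandwidth $h=n^{-\delta}$, $1/5<\delta<1$. We ask how closely the standardised error of $l_n$ can be coupled, uniformly on an interior interval, with any Gaussian process. Linearisation stops at the Bahadur rate $(nh)^{-1/4}$. For a smooth positive density and a compactly supported Lipschitz kernel, we attain the faster rate $(nh^2)^{-1/2}$, up to logarithms, if $\delta<1/3$ and $l'$ has no zero. For infinitely differentiable kernels we prove that this exponent is optimal, and that in all remaining cases the Bahadur exponent is optimal. For these kernels and $\delta<1/3$, a single stationary point of $l$ therefore changes the answer by a power of $n$.

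*Keywords:* Quantile Regression; Kernel Smoothing; Strong Approximation; Bahadur Representation; Time Change

*JEL classification:* C14

## 1 Introduction

Confidence bands and model checks for a quantile curve are usually justified by replacing the estimation error with a Gaussian process. The replacement is made in several steps, and the errors of the steps are added. The total describes a method of proof. It does not say how far the estimator is from being Gaussian, which is the question studied here.

Consider i.i.d. pairs $(X_i,Y_i)$, $i\le n$, with density $f(x,y)$, design density $f_X$ and conditional cdf $F(y|x)$. Fix $p\in(0,1)$ and $J=[0,1]$, and write $l(x)$ for the conditional $p$-quantile. With $\psi(u)=p-\mathbf 1(u<0)$, the quantile smoother $l_n(x)$ is the smallest minimiser in $y$ of
$$\sum_{i=1}^n K\{(x-X_i)/h\}\,(Y_i-y)\,\psi(Y_i-y),$$
and is set to zero if all weights vanish. Put $q(x)=f\{x,l(x)\}$. The standardised error and its linear part are
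$$\zeta_n(x)=(nh)^{1/2}q(x)\{l_n(x)-l(x)\},\qquad \zeta_n^{\rm lin}(x)=(nh)^{-1/2}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)\psi\{Y_i-l(x)\}.$$

Härdle and Song (2008) take $h=n^{-\delta}$ with $1/5<\delta<1/3$. They pass from $\zeta_n$ to $\zeta_n^{\rm lin}$ and then to a multiple of the stationary process $Y_{5,n}(x)=h^{-1/2}\int K\{(x-u)/h\}\,dW(u)$. The theorem of Bickel and Rosenblatt (1973) then yields a confidence band. Sabbah (2014) treats local polynomials in a similar way.

The first step is a Bahadur representation. Its uniform versions, by Kong et al. (2010) and Guerre and Sabbah (2012), have a remainder of order $(nh)^{-1/4}$ on our scale, up to logarithms. Kiefer (1967) showed that the exponent $1/4$ is exact for sample quantiles. The couplings of Belloni et al. (2019) and Cattaneo et al. (2024) for series estimators also begin with a linearisation. Sharper couplings of linear processes, such as those of Cattaneo and Yu (2024), leave this remainder untouched.

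When the index of the process is the level $p$, the remainder is known not to be an obstacle. Csörgő and Révész (1978) couple the sample quantile process with a Brownian bridge at rate $n^{-1/2}\log n$, and Portnoy (2012) obtains a nearly root-$n$ approximation for linear regression quantiles. In the other direction, Deheuvels (1997) shows that approximation of the sample quantile process by a Kiefer process cannot improve on the exponent $1/4$. We know of no corresponding result, positive or negative, for $l_n$ as a function of the covariate.

Let $\pi_n$ be the Prokhorov distance, in the supremum norm on $J$, from $\zeta_n$ to the class of all Gaussian processes. For a smooth positive density, a compactly supported $C^\infty$ kernel and $1/5<\delta<1$, we show that
$$\pi_n=n^{o(1)}\times\begin{cases}(nh^2)^{-1/2}&\text{if }\delta<1/3\text{ and }l'\text{ has no zero in }J,\\ (nh)^{-1/4}&\text{otherwise.}\end{cases}\tag{1}$$
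Thus the Bahadur rate can be beaten throughout the bandwidth range of Härdle and Song, but only for curves without stationary points. The upper bounds need only a Lipschitz kernel.

Section 2 states the results and outlines the argument. Section 3 contains the proofs. Section 4 returns to model checks and to the two examples of Härdle and Song.

## 2 Results

We work under three assumptions.

(A1) $K$ is a symmetric probability density, Lipschitz on $\mathbb R$, that vanishes outside $[-1,1]$.

(A2) $h=n^{-\delta}$ with $1/5<\delta<1$.

(A3) Near $J$, the curve $l$ is continuous and $f_X$ is positive and $C^2$. Near the graph of $l$ over $J$, the functions $F(y|x)$ and $f(x,y)$ are $C^2$ and $f>0$.

Assumption (A2) is undersmoothing. Assumption (A3) places $J$ in the interior of the design, and by the implicit function theorem it makes $l$ a $C^2$ function.

We speak of the **steep case** if $\delta<1/3$ and $l'$ has no zero in $J$, and of the **flat case** otherwise. In the steep case, the change of $l$ over one bandwidth is everywhere much larger than the stochastic error $(nh)^{-1/2}$.

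Write $\|\cdot\|$ for the supremum norm on $J$. For a process $V$ on $J$, let $\pi(\zeta_n,V)$ be the infimum of those $a>0$ for which some coupling has $\mathbb P(\|\zeta_n-V\|>a)\le a$. Then
$$\pi_n=\inf\{\pi(\zeta_n,V):V\text{ Gaussian}\}.$$
The mean and covariance of $V$ are arbitrary and may depend on $n$ and $f$. Our lower bounds use only finitely many points of $J$, so they need no path regularity of $V$.

Let $G_n$ be the continuous Gaussian process with the mean and covariance of $\zeta_n^{\rm lin}$.

**THEOREM 2.1** *Assume (A1)–(A3). There is a constant $C$ such that, for large $n$,*

*(i) $\pi(\zeta_n,G_n)\le(\log n)^C(nh)^{-1/4}$;*

*(ii) in the steep case, $\pi(\zeta_n,G_n)\le(\log n)^C(nh^2)^{-1/2}$.*

*The couplings exceed these bounds with a probability that decays faster than every power of $n$.*

Part (i) is the rate that linearisation delivers. Part (ii) has the same Gaussian law and a different coupling. For smooth kernels, no other Gaussian law gives a better exponent.

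**THEOREM 2.2** *Assume (A1)–(A3) and $K\in C^\infty(\mathbb R)$. For every $\eta>0$ and all large $n$,*

*(i) in the flat case, $\pi_n\ge n^{-\eta}(nh)^{-1/4}$;*

*(ii) in the steep case, $\pi_n\ge n^{-\eta}(nh^2)^{-1/2}$.*

**COROLLARY 2.1** *Under the assumptions of Theorem 2.2, relation (1) holds.*

The same method applies to two particular choices of Härdle and Song, their kernel and their stationary process.

**THEOREM 2.3** *Assume (A1)–(A3), and let $\eta>0$. For large $n$ the following hold.*

*(i) For the quartic kernel $K(u)=\frac{15}{16}(1-u^2)_+^2$, in the flat case, $\pi_n\ge n^{-\eta}(nh)^{-5/16}$.*

*(ii) For $K\in C^\infty(\mathbb R)$, in the steep case, and for any nonrandom functions $m_n$,*
$$\pi\big(\zeta_n,\;m_n+\{p(1-p)f_X\}^{1/2}Y_{5,n}\big)\ge n^{-\eta}h^{1/2}.$$

By part (i) and Theorem 2.1, the steep and flat cases also have different exponents for the quartic kernel when $\delta<3/11$. We do not determine the exact exponents for kernels of finite smoothness.

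The proofs start from an approximate equation $\zeta_n(x)\approx\text{bias}+G\{x,l_n(x)\}$. Here $G$ is a Gaussian field that is smooth in its first argument and Brownian in its second. Linearisation replaces $l_n$ by $l$ inside $G$.

In the steep case, $l_n$ and $l$ run through the second argument at nearly the same speed. Their difference can then be absorbed by a random time change of the underlying noise. What remains is that the local variance of $\zeta_n$ depends on its own slope, and a third moment detects this. In the flat case the speed itself is random to first order, and high-order differences of $\zeta_n$ have a non-Gaussian limit.

We use the following classical couplings.

**LEMMA 2.1** (Komlós et al. (1975) for $k=1$; Tusnády (1977) for $k=2$, see Castelle and Laurent-Bonvalot (1998)) *The empirical process $\alpha_\nu$ of $\nu\ge2$ uniform points in $[0,1]^k$ can be coupled with a Brownian bridge $\mathbb B$ so that, with absolute constants $c,C>0$,*
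$$\mathbb P\big\{\nu^{1/2}\sup|\alpha_\nu-\mathbb B|>(C\log\nu+z)(\log\nu)^{k-1}\big\}\le Ce^{-cz},\qquad z>0.$$

Marginal quantile transformations extend the lemma to product laws. The Rosenblatt transformation of a general law does not preserve quadrants, so we shall apply the lemma on small boxes, where $f$ is almost a product.

## 3 Proof

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$. Put
$$L=\log n,\qquad \tau=(nh)^{-1/2},\qquad \varepsilon=\tau/h .$$
By (A2), $h^2/\tau=(nh^5)^{1/2}$ is a negative power of $n$. In particular $h^{3/2}\le\tau^{3/4}$. In the steep case $\varepsilon$ is also a negative power of $n$, and
$$h\le\tau^{1/2}\le\varepsilon,\qquad \tau^{3/4}\le(\tau\varepsilon)^{1/2}=h^{1/2}\varepsilon=(nh^2)^{-1/2}.\tag{2}$$

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. We write $A_n\prec a_n$, or $A_n=O_\prec(a_n)$, if $|A_n|\le L^Ca_n$ w.o.p. for some $C$. The truncation of $z$ to $[-a,a]$ is $[z]_a$. We freely use the gluing lemma: two couplings with a common marginal can be realised on one probability space.

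**LEMMA 3.1** *Let $U$ be a centred Gaussian field on a subset of a fixed cube, with $\|U(z)-U(z')\|_2\le n^C|z-z'|^{1/2}$. For its continuous version, w.o.p.,*
$$|U(z)|\le L\|U(z)\|_2+n^{-1}\quad\text{for all }z.$$

**Proof.** Apply the Gaussian tail bound on a net of mesh $n^{-C'}$, which has polynomially many points. For large $C'$, the inequalities of Dudley and Borell bound the oscillation at that scale by $n^{-2}$ w.o.p. □

We always take continuous versions, and we also apply the lemma to increments $U(z)-U(z')$.

Let $P$ be the law of $(X,Y)$, and $Z_n(g)=n^{-1/2}\sum_i\{g(X_i,Y_i)-Pg\}$. Define
$$k_x(u)=h^{-1/2}K\{(x-u)/h\},\qquad g_{x,y}(u,v)=k_x(u)\psi(v-y),$$
$$\mathcal D=\{(x,y):x\in J,\ |y-l(x)|\le\tau L^2\}.$$
Let $W$ be an isonormal process on $L^2(P)$, that is, a centred Gaussian process with $\mathsf EW(g)W(g')=P(gg')$. Put $G(x,y)=W(g_{x,y})$.

In a small fixed tube around the graph of $l$ we have $\|g_{x,y}\|_2\le C$ and $\|g_{x,y}-g_{x',y'}\|_2\le C(|x-x'|/h+|y-y'|^{1/2})$. Hence w.o.p., throughout the tube,
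$$|G|\le CL,\qquad |G(x,y)-G(x',y')|\le CL\big(|x-x'|/h+|y-y'|^{1/2}\big)+n^{-1}.\tag{3}$$

With $M(x,y)=f_X(x)\{p-F(y|x)\}$,
$$n^{1/2}Pg_{x,y}=\tau^{-1}\int K(w)M(x-hw,y)\,dw.$$
Let $\mu_n(x)$ be the value of this expression at $y=l(x)$. We have $M\{x,l(x)\}\equiv0$ and $\partial_yM=-f$. Taylor's formula and the symmetry of $K$ give
$$|\mu_n|\le Ch^2/\tau,\qquad|\mu_n'|\le Ch/\tau\quad\text{near }J,\tag{4}$$
$$n^{1/2}Pg_{x,y}=\mu_n(x)-q(x)\{y-l(x)\}/\tau+O(\tau L^4)\quad\text{on }\mathcal D.\tag{5}$$

**LEMMA 3.2** *The sample and $W$ can be coupled so that $\sup_{\mathcal D}|Z_n(g_{x,y})-G(x,y)|\prec\tau^{3/4}$.*

**Proof.** Cover $[-h,1+h]$ by intervals $I_j=(jh,(j+1)h]$. Consider the boxes $I_j\times[l(jh)-r,l(jh)+r]$ with $r=C_0(h+\tau L^2)$. The set $\{k_x\ne0\}$ meets at most three of the intervals. For large $C_0$ and $(x,y)\in\mathcal D$, the level $y$ passes through the box over each of them.

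The mixed derivative of $\log f$ is bounded. So on each box there is a positive product function $a_j(u)b_j(v)$ with
$$0\le f-a_jb_j\le Chr.$$
Split $P$ over $I_j$ into four parts: above the box, below the box, the product part, and the remainder. The remainder has mass at most $Ch^2r^2$. The rest of the plane forms one further part. This writes $P=\sum_\iota\omega_\iota P_\iota$ as a mixture of $O(1/h)$ probability measures.

Generate the sample by first drawing the multinomial counts $n_\iota$. If $Z^\iota$ is the empirical process of part $\iota$, then
$$n^{1/2}Z_n(g)=\sum_\iota(n_\iota-n\omega_\iota)P_\iota g+\sum_\iota n_\iota^{1/2}Z^\iota(g).\tag{6}$$
Lemma 2.1 with $k=1$ provides increments $\beta_\iota$ of a Brownian bridge, over intervals of lengths $\omega_\iota$, with $\max|n_\iota-n\omega_\iota-n^{1/2}\beta_\iota|\prec1$. Bernstein's inequality gives $\max|n_\iota^{1/2}-(n\omega_\iota)^{1/2}|\prec1$.

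Given the counts and $\beta$, couple each $Z^\iota$ with a $P_\iota$-bridge $\mathbb B^\iota$, independently for different $\iota$. Use Lemma 2.1 with $k=2$ for the product parts. Use it with $k=1$ for the $X$-marginals of the parts above and below the boxes, where $g_{x,y}$ depends on $u$ only. For the other parts use any coupling.

The conditional law of the bridges does not depend on the conditioning. They are therefore independent of each other and of $\beta$. Comparing covariances shows that
$$n^{1/2}\mathbb B(g)=\sum_\iota n^{1/2}\beta_\iota P_\iota g+\sum_\iota(n\omega_\iota)^{1/2}\mathbb B^\iota(g)\tag{7}$$
defines a $P$-bridge $\mathbb B$.

Take $g=h^{1/2}g_{x,y}$. At most twelve parts contribute. On each of them, $g$ is an integral of quadrant or half-plane indicators against a signed measure of bounded total variation. The suprema of $|Z^\iota|$ and $|\mathbb B^\iota|$ over such sets have tails at most $Ce^{-z^2}$, whatever $P_\iota$ is (Kiefer, 1961).

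So a remainder part contributes $O_\prec(1+n^{1/2}hr)$ to the difference of (6) and (7), and every other part contributes $O_\prec(1)$. Multiplying by $\tau$,
$$\sup_{\mathcal D}|Z_n(g_{x,y})-\mathbb B(g_{x,y})|\prec\tau+h^{1/2}r\prec\tau^{3/4}.$$
Finally set $W(g)=\mathbb B(g)+\mathcal N\,Pg$, with an independent standard normal $\mathcal N$. By (4) and (5), the added term is $O_\prec(n^{-1/2})$ on $\mathcal D$. □

We keep this coupling from now on, and define
$$\Phi_x(z)=\mu_n(x)+G\{x,\,l(x)+\tau z/q(x)\}.$$

**LEMMA 3.3** *W.o.p. $\|\zeta_n\|\le CL$, and $\sup_J|\zeta_n(x)-\Phi_x\{\zeta_n(x)\}|\prec\tau^{3/4}$. If a random function $z_n$ satisfies $\|z_n\|\le CL$ w.o.p. and $\sup_J|z_n(x)-\Phi_x\{z_n(x)\}|\prec a_n$, then*
$$\|\zeta_n-z_n\|\prec a_n+\tau^{3/4}.$$

**Proof.** Let $S_n(x,y)=n^{-1/2}\sum_ig_{x,y}(X_i,Y_i)$. By Lemma 3.2 and (5), uniformly on $\mathcal D$,
$$S_n\{x,l(x)+\tau z/q(x)\}=\Phi_x(z)-z+O_\prec(\tau^{3/4}).$$
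By convexity of the criterion, $S_n(x,y)\ge0$ for $y<l_n(x)$ and $S_n(x,y)\le0$ for $y>l_n(x)$. Since $|\Phi_x|\le CL$, the first claim follows. The second follows on letting $y$ tend to $l_n(x)$ from both sides.

For the last claim put $d=|\zeta_n(x)-z_n(x)|$. By (3), w.o.p. for all $x$,
$$d\le L^C(a_n+\tau^{3/4})+CL(\tau d)^{1/2}.$$
The last term is at most $d/2+C\tau L^2$. □

**Proof of Theorem 2.1 (i).** By (3), the lemma applies to $z_n(x)=\Phi_x(0)$ with $a_n=\tau^{1/2}$. Hence
$$\sup_J|\zeta_n(x)-\Phi_x(0)|\prec\tau^{1/2}.\tag{8}$$
The process $\Phi_x(0)-n^{-1/2}W(1)\mu_n(x)$ is a copy of $G_n$, and the subtracted term is $O_\prec(\tau)$. □

From (3), (8) and Lemma 3.3 we also obtain, for any random $z$ with $|z|\le L$,
$$|z-\Phi_x(0)|\prec\tau^{1/2}\quad\Longrightarrow\quad|\zeta_n(x)-\Phi_x(z)|\prec\tau^{3/4}.\tag{9}$$
This is the analogue for $l_n$ of the second iterated approximation of Deheuvels (2000).

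We turn to the steep case. Replacing $X$ by $1-X$ if necessary, assume $l'>0$. Put $J_i=[-ia_0,1+ia_0]$, with $a_0>0$ so small that (A3) and $l'>0$ hold over $J_4$. We use coordinates $(u,v)=(s+e,l(s))$ on the band
$$\mathcal B=\{(s+e,l(s)):s\in J_2,\ |e|\le2h\}.$$
In these coordinates $P$ has density $w(s,e)^2=f\{s+e,l(s)\}\,l'(s)$.

For $x\in J_1$ let $\gamma_x(s,e)=k_x(s+e)w(s,e)$. This function vanishes for $|s-x|>3h$. It is bounded by $Ch^{-1/2}$ and is Lipschitz in $s$ with constant $Ch^{-3/2}$. The next lemma writes $G$ in a form that does not anticipate the noise in the direction $s$.

**LEMMA 3.4** *There are a centred Gaussian process $\Gamma$ on $J_1$ and an independent standard white noise $B$ on $[-2a_0,\infty)\times[-2h,2h]$ with the following properties. With $I(x,t)=\int_{s<t}\gamma_x\,dB$,*
$$\sup_{x\in J,\ |t-x|\le\tau L^2}\big|G\{x,l(t)\}-\Gamma(x)+I(x,t)\big|\prec\tau^{3/4}.$$
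*The processes $\Gamma(x)$ and $I(x,x)$ have bounded variances, and their increments have $L^2$ norm at most $C(|x-x'|/h+|x-x'|^{1/2})$.*

**Proof.** Put $\chi(u,v)=\psi\{v-l(u-2h)\}$ for $u\in J_3$. For $x\in J_1$ and $|t-x|\le h$,
$$g_{x,l(t)}=k_x\chi-d_{x,t},\qquad d_{x,t}=k_x(u)\mathbf 1\{l(u-2h)\le v<l(t)\}.$$
The function $d_{x,t}$ is supported in $\mathcal B$, where it equals $k_x(s+e)\mathbf 1(s<t)$. Its norm is at most $Ch^{1/2}$.

Let $\mathcal Z\subset L^2(P)$ consist of the functions $\alpha(u)\chi(u,v)$ with $\alpha$ supported in $J_3$. Over $J_3$, the projection onto $\mathcal Z$ is
$$\Pi g=\chi\,\mathsf E(g\chi|X)/\mathsf E(\chi^2|X).$$
Since $|\chi|\ge\min(p,1-p)$, we have $\|\Pi g\|_2\le C\|\mathsf E(|g|\,|X)\|_2$. The vertical sections of $\mathcal B$ have conditional probability $O(h)$. Therefore
$$\|\Pi g\|_2^2\le Ch\|g\|_2^2\quad\text{for }g\in L^2(\mathcal B),\qquad\|\Pi(d_{x,t}-d_{x,x})\|_2\le C|t-x|.$$

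Let $R$ be the restriction of $1-\Pi$ to $L^2(\mathcal B)$. Then $1-Ch\le R^*R\le1$. So $\Lambda=R(R^*R)^{-1/2}$ is an isometry of $L^2(\mathcal B)$ into $\mathcal Z^\perp$, and $\Lambda-R$ has operator norm at most $Ch$. It follows that
$$\big\|g_{x,l(t)}-(k_x\chi-\Pi d_{x,x})+\Lambda d_{x,t}\big\|_2\le C(|t-x|+h^{3/2}).$$

Define $\Gamma(x)=W(k_x\chi-\Pi d_{x,x})$. Define $B(\varphi)=W\{\Lambda(\varphi/w)\}$ over $J_2$, and extend $B$ independently to the right. Then $B$ is a white noise, it is independent of $\Gamma$, and $I(x,t)=W(\Lambda d_{x,t})$. Lemma 3.1 gives the approximation. The variance and increment bounds hold for $k_x\chi$ and $d_{x,x}$, and $\Pi$ and $\Lambda$ do not increase norms. □

**Proof of Theorem 2.1 (ii).** We construct the Gaussian approximant first, and then build the noise of the sample from it.

*Step 1: the clock.* Take a copy $(\tilde\Gamma,\tilde B)$ of $(\Gamma,B)$, with corresponding integral $\tilde I$, and put
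$$\tilde G(x)=\mu_n(x)+\tilde\Gamma(x)-\tilde I(x,x),\qquad x\in J_1.$$
This process is adapted to the filtration $\mathcal F_x$ generated by all of $\tilde\Gamma$ and by $\tilde B$ on $\{s\le x\}$.

Let $b$ be a Lipschitz function that equals $1/(ql')$ on $J$ and vanishes outside $J_1$. Put $U=b\tilde G$, extended by zero. By Lemmas 3.1 and 3.4, (2) and (4), the event
$$\Omega_n=\Big\{\sup_{J_1}|\tilde G|\le CL,\quad \sup_{|s-s'|\le\tau}|U(s)-U(s')|\le\varepsilon L^2\Big\}$$
holds w.o.p. Define
$$\phi(s)=s+\int_{-2a_0}^s\big[U(t)-U(t-\tau)\big]_{\varepsilon L^2}\,dt.$$
This is an adapted $C^1$ bijection of $[-2a_0,\infty)$ with $|\phi'-1|\le\varepsilon L^2\le1/2$.

On $\Omega_n$ the truncation is inactive, so $\phi(s)=s+\int_{s-\tau}^sU$. On that event, therefore, $\sup|\phi(s)-s|\le C\tau L$ and
$$l\{\phi(x)\}=l(x)+\tau\tilde G(x)/q(x)+O(\tau\varepsilon L^2),\qquad x\in J.\tag{10}$$

*Step 2: a new white noise.* We use a time change of Dambis–Dubins–Schwarz type; see Revuz and Yor (1999, Ch. V). For nonrandom square-integrable $\varphi$, define the Itô integral
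$$B^*(\varphi)=\int\varphi\{\phi(s),e\}\,\phi'(s)^{1/2}\,\tilde B(ds,de).$$
By a change of variables, its total quadratic variation is the constant $\int\varphi^2$. The associated complex exponential martingale is bounded, so
$$\mathsf E\big[e^{iB^*(\varphi)}\,\big|\,\tilde\Gamma\big]=\exp\Big(-\frac12\int\varphi^2\Big).$$
As $B^*$ is linear in $\varphi$, it is a white noise independent of $\tilde\Gamma$. Thus $(\tilde\Gamma,B^*)$ has the law of $(\Gamma,B)$. By gluing, we may assume that $(\Gamma,B)=(\tilde\Gamma,B^*)$.

*Step 3: comparison of the integrals.* Fix $x\in J$. For each $t$, the variable $I(x,t)$ is the Itô integral of $\gamma_x\{\phi(s),e\}\phi'(s)^{1/2}$ up to the stopping time $\phi^{-1}(t)$. By continuity this holds for all $t$ at once, and we may take $t=\phi(x)$:
$$I\{x,\phi(x)\}-\tilde I(x,x)=\int_{s<x}\big[\gamma_x\{\phi(s),e\}\phi'(s)^{1/2}-\gamma_x(s,e)\big]\,\tilde B(ds,de).$$
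On $\Omega_n$ the integrand is at most $Ch^{-1/2}\varepsilon L^2$ in absolute value, and it vanishes for $|s-x|>4h$. The quadratic variation is then at most $Ch\varepsilon^2L^4$.

By the exponential martingale inequality, the probability that $\Omega_n$ holds and the integral exceeds $h^{1/2}\varepsilon L^3$ in absolute value is at most $2e^{-cL^2}$. Take a union bound over a grid of mesh $n^{-4}$. Between grid points use $\phi'\le2$ and Lemma 3.1 for the increments of the Gaussian fields $I$ and $\tilde I$. This gives
$$\sup_J|I\{x,\phi(x)\}-\tilde I(x,x)|\prec h^{1/2}\varepsilon.\tag{11}$$

*Step 4: conclusion.* Use in turn (10) with (3), then Lemma 3.4, then (11). In view of (2), uniformly on $J$,
$$\begin{aligned}\Phi_x\{\tilde G(x)\}&=\mu_n(x)+G[x,l\{\phi(x)\}]+O_\prec(h^{1/2}\varepsilon)\\&=\mu_n(x)+\Gamma(x)-I\{x,\phi(x)\}+O_\prec(h^{1/2}\varepsilon)\\&=\tilde G(x)+O_\prec(h^{1/2}\varepsilon).\end{aligned}$$
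Lemma 3.3 now gives $\|\zeta_n-\tilde G\|\prec(nh^2)^{-1/2}$.

The process $\tilde G$ has the law of $\mu_n(x)+\Gamma(x)-I(x,x)$. By Lemma 3.4, the latter is within $O_\prec(\tau^{3/4})$ of $\Phi_x(0)$, and hence of a copy of $G_n$. One more gluing completes the proof. □

For the lower bounds we remove the smooth part of $\zeta_n$ by differencing. From now on $K'$ is Lipschitz, as it is for all kernels in Theorems 2.2 and 2.3.

Fix $x_0\in J$; after a reflection we may assume $x_0<1$. Fix an integer $m\ge1$, and let $\theta$ be a negative power of $n$. For $0\le j\le m$ put
$$x_j=x_0+j\theta h,\qquad c_j=(-1)^j\binom mj,\qquad T_j=\sum_{i\le j}c_ik_{x_i},\qquad\kappa_j=\int T_j^2\,du,$$
and write $\Delta z=\sum_jc_jz(x_j)$. For $j<m$ we have $\kappa_j\to\binom{m-1}j^2\int K^2>0$.

The number $t_n=\kappa_m^{1/2}$ is the $L^2$ norm of an $m$-th difference of $K$ with step $\theta$. For $K\in C^\infty$ it is $O(\theta^m)$. For the quartic kernel and $m=3$ it is $O(\theta^{5/2})$, because the difference is $O(\theta^2)$ within $O(\theta)$ of $\pm1$ and $O(\theta^3)$ elsewhere.

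For a vector of levels $y=(y_0,\dots,y_m)$ define
$$e_y(u,v)=\sum_{j<m}T_j(u)\{\mathbf 1(v<y_{j+1})-\mathbf 1(v<y_j)\},\qquad Q(y)=Pe_y^2.$$
If $y$ is monotone and all $(x_j,y_j)$ lie in $\mathcal D$, the summands have disjoint supports, and
$$Q(y)=\sum_{j<m}\Big|\int_{y_j}^{y_{j+1}}\rho_j(v)\,dv\Big|,\qquad\rho_j(v)=\int T_j^2f(u,v)\,du=\kappa_jq(x_0)+O(h+\tau L^2).\tag{12}$$

Let $\mathcal T$ be the union of the horizontal slabs $\{|v-l(x_j)|\le\tau L^2\}$. Let $\mathcal O$ be the $\sigma$-field of the noise $W$ outside $\mathcal T$. With $y^0=(l(x_j))_j$, define the $\mathcal O$-measurable variables
$$\xi_j=W(g_{x_j,l(x_j)}\mathbf 1_{\mathcal T^c}),\qquad D_0=W(e_{y^0}\mathbf 1_{\mathcal T^c}),$$
$$s_j=[\mu_n(x_j)+\xi_j]_L,\qquad\hat y_j=l(x_j)+\tau s_j/q(x_j).$$

**LEMMA 3.5** *There is a variable $D$ whose conditional law given $\mathcal O$ is $\mathrm N\{D_0,\,Q(\hat y)-\mathsf ED_0^2\}$, such that*
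$$\zeta_n(x_j)-\mu_n(x_j)=\xi_j+O_\prec(\tau^{1/2}),\qquad\Delta(\zeta_n-\mu_n)=D+O_\prec(\tau^{3/4}+t_n).$$

**Proof.** The variance of $G\{x_j,l(x_j)\}-\xi_j$ is $O(\tau L^2)$, so the first relation follows from (8). For the same reason (9) applies to $z=s_j$, and gives
$$\zeta_n(x_j)-\mu_n(x_j)=G(x_j,\hat y_j)+O_\prec(\tau^{3/4}).$$

Summation by parts yields $\sum_jc_jg_{x_j,y_j}=e_y+T_m(u)\psi(v-y_m)$. By Lemma 3.1, the last term contributes $O_\prec(t_n+n^{-1})$, uniformly in $y_m$. So the second relation holds with $D=W(e_y)|_{y=\hat y}$.

As long as $|y_j-l(x_j)|\le\tau L^2$ for all $j$, we have $e_y=e_{y^0}$ outside $\mathcal T$. Hence $W(e_y)=D_0+W(e_y\mathbf 1_{\mathcal T})$. The second field is independent of $\mathcal O$ and has variance $Q(y)-\mathsf ED_0^2$. □

We shall also need the random slope
$$\Xi=W\big[h^{-1/2}K'\{(x_0-u)/h\}\,\psi\{v-l(x_0)\}\,\mathbf 1_{\mathcal T^c}\big].$$
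It is centred normal, and its variance tends to $p(1-p)f_X(x_0)\int K'^2>0$.

**Proof of Theorems 2.2 (i) and 2.3 (i).** If $\delta<1/3$, let $x_0$ be a zero of $l'$. Otherwise take $x_0=0$. In either case
$$l(x_{j+1})-l(x_j)=\theta\tau\{\lambda+o(1)\},$$
where $\lambda=l'(x_0)$ if $\delta=1/3$, and $\lambda=0$ otherwise.

The slabs therefore merge into one. So $D_0=0$, and outside $\mathcal T$ the functions $\psi\{v-l(x_j)\}$ all agree. It follows that $\xi_{j+1}-\xi_j=\theta\Xi+O_p(\theta^2)$. By (4), for every $j<m$,
$$(\hat y_{j+1}-\hat y_j)/(\theta\tau)=\lambda+\Xi/q(x_0)+o_p(1).$$
Thus $\hat y$ is monotone with probability tending to one, and (12) gives
$$Q(\hat y)/(\theta\tau)=|\lambda q(x_0)+\Xi|\sum_{j<m}\kappa_j+o_p(1).$$
By Lemma 3.5,
$$(\theta\tau)^{-1/2}D\ \xrightarrow{d}\ c\,|\lambda q(x_0)+\Xi_\infty|^{1/2}\,\mathcal N,\tag{13}$$
where $\Xi_\infty$ and $\mathcal N$ are independent, nondegenerate, centred normal variables. The limit has kurtosis greater than 3, so it is not normal.

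Suppose that
$$\tau^{3/4}+t_n\le n^{-c}(\theta\tau)^{1/2}.\tag{14}$$
Then $(\theta\tau)^{-1/2}\Delta(\zeta_n-\mu_n)$ also has the limit (13). If $\pi_n=o\{(\theta\tau)^{1/2}\}$ along a subsequence, there would be Gaussian processes $V_n$ for which the normal variables $(\theta\tau)^{-1/2}\Delta(V_n-\mu_n)$ have this limit. That is impossible, so $\pi_n\ge c(\theta\tau)^{1/2}$.

It suffices to treat small $\eta$. For $K\in C^\infty$, condition (14) holds with $\theta=n^{-\eta}$ and $m\ge1/\eta$. For the quartic kernel it holds with $\theta=\tau^{1/4}n^{-\eta}$ and $m=3$. The resulting bounds are $cn^{-\eta/2}\tau^{1/2}$ and $cn^{-\eta/2}\tau^{5/8}$. □

**Proof of Theorem 2.2 (ii).** Assume $l'>0$ and take $x_0=0$. Let $\theta=n^{-\eta}$ and $m\ge1/\eta$, with $\eta$ so small that
$$\max\{\varepsilon,\ h^{1/4},\ (h^2/\tau)^{1/4}\}\le\theta^3.\tag{15}$$
Then $\theta h\gg\tau L^2$, so $\hat y$ is always increasing. By (12), $Q(\hat y)\le Ch$ and
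$$Q(\hat y)-Q(y^0)=\tau\Big\{\sum_{j<m}\kappa_j(s_{j+1}-s_j)+O(hL)\Big\}.$$

Put $A=\sum_{j<m}\kappa_j(\xi_{j+1}-\xi_j)$. Since $\|\xi_{j+1}-\xi_j-\theta\Xi\|_2\le C(\theta^2+h^{1/2})$, we have $\mathsf EA^2\asymp\theta^2$. The pair $(A,D_0)$ is centred Gaussian, so $\mathsf EA=\mathsf ED=\mathsf E(AD_0^2)=0$. The truncation in $s_j$ changes moments by less than any power of $n$. Conditioning on $\mathcal O$ therefore gives
$$\mathsf E(AD^2)=\mathsf E\{AQ(\hat y)\}=\tau\{\mathsf EA^2+O(hL)\}\ge c\tau\theta^2.\tag{16}$$

Put $a=\theta^3h^{1/2}\varepsilon$. Suppose that, along a subsequence, some Gaussian process $V$ can be coupled with $\zeta_n$ so that $\mathbb P(\|\zeta_n-V\|>a)\le a$. Glue this coupling, at the points $x_j$, to ours. Set
$$A^*=\sum_{j<m}\kappa_j\{(V-\mu_n)(x_{j+1})-(V-\mu_n)(x_j)\},\qquad D^*=\Delta(V-\mu_n),$$
and compare $\mathbf v=(A,h^{-1/2}D)$ with $\mathbf v^*=(A^*,h^{-1/2}D^*)$. By Lemma 3.5 and (15), outside an event of probability at most $2a$,
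$$|\mathbf v-\mathbf v^*|\le Ch^{-1/2}a+L^C(\tau^{1/2}+h^{-1/2}\tau^{3/4})\le L^{C'}\varepsilon\theta^3.$$

Every moment of $\mathbf v$ is bounded in $n$, because $\mathsf ED_0^2\le Q(\hat y)\le Ch$. The vectors $\mathbf v^*$ are thus tight. Being Gaussian, they too have bounded moments.

Apply Hölder's inequality on the exceptional event. For each fixed $r>1$, the mixed moments of order at most three of $\mathbf v$ and $\mathbf v^*$ differ by at most
$$L^C\varepsilon\theta^3+C_r\,a^{1/r}.$$
For $r$ close to one, $a^{1/r}\le h^{1/4}\varepsilon\le\varepsilon\theta^3$. So the third central moments of the two vectors differ by $O(L^C\varepsilon\theta^3)$.

Those of $\mathbf v^*$ vanish, whereas by (16) one of those of $\mathbf v$ is at least $c\varepsilon\theta^2$. This is a contradiction. Hence $\pi_n\ge a=n^{-3\eta}(nh^2)^{-1/2}$ for large $n$, and $\eta$ was arbitrarily small. □

**Proof of Theorem 2.3 (ii).** Keep the choices of the last proof. By (12), $Q(y^0)\asymp\theta h$, and the slabs account for only $O(\tau L^2)$ of this. So $D_0$ is normal with variance of order $\theta h$, and
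$$\Delta(\zeta_n-\mu_n)=D_0+o_p\{(\theta h)^{1/2}\}.$$
Let $V=m_n+\{p(1-p)f_X\}^{1/2}Y_{5,n}$. Since $f_X^{1/2}$ is Lipschitz, $\Delta V$ has standard deviation $O(t_n+\theta h)=o\{(\theta h)^{1/2}\}$. Under every coupling, therefore, $|\Delta(\zeta_n-V)|\ge c(\theta h)^{1/2}$ with probability at least $1/2$. □

## 4 Application

Härdle and Song check a parametric model $\{l_\vartheta\}$ by comparing it with their band. A statistic of this kind is
$$\inf_\vartheta\ \sup_{x\in J}\ (nh)^{1/2}q(x)\,|l_n(x)-l_\vartheta(x)|.$$
It has the form $\Psi_n(\zeta_n)$, with $\Psi_n$ 1-Lipschitz for the supremum norm. So does the corresponding distance from $l_n$ to any shape class. For every such functional, Theorem 2.1 gives
$$\mathbb P\{\Psi_n(G_n)\le z-a_n\}-a_n\le\mathbb P\{\Psi_n(\zeta_n)\le z\}\le\mathbb P\{\Psi_n(G_n)\le z+a_n\}+a_n,$$
with $a_n=(\log n)^C(nh^2)^{-1/2}$ in the steep case. The lower bounds concern the process as a whole, and a particular statistic may admit a better approximation.

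Their two examples illustrate the two cases. The simulated curve $\sqrt{x+2.5}$ has positive slope on every interior interval. An earnings profile that peaks within the observed ages has a stationary point. Take $h=n^{-1/4}$ and a $C^\infty$ kernel, and assume (A3). Up to factors $n^{o(1)}$, the best Gaussian approximation has error $n^{-1/4}$ for the first curve and $n^{-3/16}$ for the second. For the first curve, no coupling with the stationary process $Y_{5,n}$, scaled as in Theorem 2.3, does better than $n^{-1/8}$.
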